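# Counting from Quantum Subset States at Every Density and Gap: Exact Errors, Critical Profiles and Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver holds copies of the uniform superposition over an unknown subset of $[M]$ and must decide whether the subset has $k$ or $k-g$ elements. Kintali determined the required number of copies up to $O(k)$ when $M\ge 2k$ and $g\le\sqrt k$, and the limiting error when $M=2k$ and $g$ is fixed. We treat all $1\le g<k\le M$. We give an exact finite formula for the optimal average and worst-case errors, and prove that the copy complexity at fixed error $\varepsilon$ is

$$T_{\rm opt}=k\log\left(1+\Theta_\varepsilon(1)\min\left\{\frac{M-k+g}{g^2},\ \frac{\sqrt{k-g}}{g}+\frac{k-g}{g^2}\right\}\right).$$

We then find the limiting error in every regime in which $T_{\rm opt}\to\infty$. Growing gaps give a two-parameter Gaussian profile, and fixed gaps give a Laguerre profile that becomes Kintali's Bessel profile at half density. The remaining regimes give binomial and Poisson profiles. These limits determine $T_{\rm opt}$ up to $o(\min\{k,T_{\rm opt}\})$. In particular, they identify the order-$k$ term in Kintali's threshold and the leading constant for larger gaps.

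## 1 Introduction

### 1.1 Motivation and problem overview

The subset state of a nonempty set $X\subseteq[M]$ is

$$|X\rangle=|X|^{-1/2}\sum_{i\in X}|i\rangle .$$

Copies of this state carry two kinds of information about $|X|$. Repeated elements reveal the size of $X$, as they do for classical samples. Interference with the uniform vector reveals the size of its complement. Kintali [1] showed that for $M\ge2k$ and $g\le\sqrt k$, separating the sizes $k$ and $k-g$ takes $k\log(k/g^2)+O(k)$ copies. Three questions remain.

1. What is the threshold when the set occupies most of the universe?
2. What is the limiting error away from half density, or when the gap grows?
3. What are the $O(k)$ term and, for larger gaps, the leading constant?

We answer all three from one exact description of the experiment.

**Notation.** Throughout,

$$l=k-g,\qquad m=M-k,\qquad \tau=T/k,\qquad \varphi(x)=e^x-1-x .$$

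For a set size $s$ we put $\bar s=M-s$. Logarithms are natural, $(x)_r$ is the falling factorial, and $\Rightarrow$ is convergence in distribution. We write $I_h(2x)=\sum_{n\ge0}x^{2n+h}/(n!(n+h)!)$ for the modified Bessel function. The two kinds of information are measured by

$$a_T=\frac{g^2\varphi(\tau)}{l},\qquad b_T=\frac{g^2(e^\tau-1)}{m+g},\tag{1}$$

which we define for all real $T>0$.

### 1.2 Access model and error criteria

We use the model of [1]. The only input is $|X\rangle^{\otimes T}$, with $|X|\in\{k,l\}$, and every joint measurement is allowed. Let $e_{\rm mm}$ be the least achievable worst-case error. For $0<\varepsilon<1/2$, let $T_{\rm opt}=T_{\rm opt}(M,k,g,\varepsilon)$ be the least $T$ with $e_{\rm mm}\le\varepsilon$.

Let $\rho_s$ be the average of $(|X\rangle\langle X|)^{\otimes T}$ over all sets of size $s$, and let $D(\rho,\rho')=\frac12\|\rho-\rho'\|_1$. Write $e_t$ for the optimal error in distinguishing $\rho_k$ from $\rho_l$ with priors $t$ and $1-t$. The equiprior average error is $e_{1/2}$.

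In a *block experiment*, the receiver gets a classical label and a pure state. Such an experiment is described by a triple $(p,q,\omega)$. Here $p$ and $q$ are the densities of the label under the two hypotheses, and $\omega/\sqrt{pq}$ is the absolute overlap of the two pure states at that label. Put

$$\psi_t(p,q,\omega)=\tfrac12\Big(tp+(1-t)q-\sqrt{(tp+(1-t)q)^2-4t(1-t)\omega^2}\Big).$$

On the cone $\omega^2\le pq$, this function is continuous and homogeneous of degree one, and $0\le\psi_t\le\min\{tp,(1-t)q\}$.

**Lemma 1.1 (Standard decision facts).** *The function $t\mapsto e_t$ is concave and 1-Lipschitz, and $e_{\rm mm}=\max_te_t\ge(1-D(\rho_k,\rho_l))/2$. In a block experiment the optimal error at prior $t$ is $\int\psi_t(p,q,\omega)$, and the minimax error is its maximum over $t$.*

*Proof.* Averaging a test over permutations of $[M]$ makes its error constant on each size class. Hence $e_{\rm mm}$ is the minimax error for the pair $\rho_k,\rho_l$. The achievable error pairs form a compact convex subset of $[0,1]^2$. This gives concavity, the Lipschitz bound and, by the minimax theorem, the maximum formula. The rest follows from Helstrom's identity $e_t=\frac12(1-\|t\rho_k-(1-t)\rho_l\|_1)$ [12], together with

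$$\|vv^*-ww^*\|_1=\sqrt{(\|v\|^2+\|w\|^2)^2-4|\langle v,w\rangle|^2}$$

in each block. $\square$

### 1.3 Past work and relation to the literature

**Counting with oracles.** Quantum counting with membership queries goes back to Brassard, Høyer and Tapp [4]; see [5] for recent work on two prescribed weights. Aaronson, Kothari, Kretschmer and Thaler [3] added subset states and reflections to the model. We allow no oracle.

**Counting from copies.** For $M\ge5l$ and $g\le l$, Belovs and Rosmanis [2] proved the lower bound $\Omega(\min\{k,k^{3/2}/g,Mk/g^2\})$ and gave tests attaining the last two terms.

The closest work is [1]. For $M\ge2k$, it proves $T_{\rm opt}=k\log(k/g^2)+O_\varepsilon(k)$ when $g\le\sqrt k$. It also proves an all-gap lower bound that has the right order when $M=2k$. For $M=2k$ and fixed $g$, it finds the limiting error and shows that this is smaller than the error of element-basis measurement.

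**Learning and pseudorandomness.** Reconstructing a set of known size $k$ takes $\Theta(k\log\min\{k,m+1\})$ copies [6]. The spectrum of a single mixture $\rho_s$ has been studied through the Johnson scheme, notably in [7, 8]. For counting, we also need the relative position of the eigenvectors of two mixtures.

**Limit theorems.** A classical Gaussian shift accompanied by a quantum Gaussian part is familiar from local asymptotic normality in fixed dimension [13]. Deriving spectral limits on Johnson graphs from tridiagonal coefficients is a method presented by Hora and Obata [14]. Using stochastic monotonicity to pass to conditional limits is an idea of Nerman [15]; we prove the version we need.

### 1.4 Main results and novel contributions

1. **Exact errors.** For all $M,k,g,T$ and every prior, the optimal error is an explicit finite sum (Theorem 2.1).

2. **The threshold for all parameters.** The formula in the abstract holds uniformly (Theorem 3.1). For example, for every $M\ge k\ge2$,
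$$T_{\rm opt}(M,k,1,\varepsilon)=k\log\min\{k,M-k+1\}+O_\varepsilon(k).$$

3. **All critical profiles.** Every sequence with $T_{\rm opt}\to\infty$ has a subsequence in one of five regimes, and Theorem 4.1 gives the limiting error in each. For instance, suppose that $1\ll g\ll\min\{k,m\}$ and $(a_T,b_T)\to(a,b)\ne(0,0)$. Then the average and worst-case errors both tend to $(1-\Gamma(a,b))/2$, where
$$\Gamma(a,b)=e^{-\delta^2/8}\,\mathbb E\sqrt{\cosh^2(\delta\xi/2)-e^{-\kappa}},\qquad \delta=\frac{|a-b|}{\sqrt{a+b}},\quad\kappa=\frac{ab}{a+b},\tag{2}$$
and $\xi$ is standard normal.

4. **Sharp constants.** In each regime the profile determines $T_{\rm opt}$ up to $o(\min\{k,T_{\rm opt}\})$ (Theorem 5.1). For example, if $M=2k$ and $1\ll g\ll\sqrt k$, then
$$T_{\rm opt}=k\log\frac{k}{g^2}+k\log\left(2\log\frac1{4\varepsilon(1-\varepsilon)}\right)+o(k).\tag{3}$$

**What is new.** To our knowledge, the following are new: the exact error formula, the threshold for $M<2k$, the optimal quantum profiles other than the Bessel profile, and the sharp constants.

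**What was known.** For $M\ge2k$, most of Theorem 3.1 can be assembled from [1, 2]. Three of our four elementary tests come from those papers. The Bessel profile at $M=2k$, and the use of rank-one spin blocks to compute it, are due to [1]. Our asymptotic statements keep $\varepsilon$ fixed, and we make no claim about efficient implementation.

### 1.5 Overview of the proof strategy

**1. Two integers describe the experiment.** We group basis tuples by their set of entries. The size $K$ of that set and its spin label $J$ have an explicit joint law. The receiver effectively holds $J$ classically and $K$ coherently.

**2. The likelihood ratio factors.** It is a function of $K$ times a function of the Johnson-graph Laplacian. Two moments of this Laplacian give both the lower bound and a new estimator for dense sets.

**3. Classical limits give quantum limits.** The error depends only on conditional moments of the likelihood ratio given $J$. A monotonicity property lets us obtain their limits from weak convergence.

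**4. The profiles can be inverted.** We show that each one is strictly monotone.

### 1.6 Organization of the paper

Section 2 solves the finite problem, and Section 3 proves the uniform threshold. Section 4 finds the profiles. Section 5 derives the sharp constants and compares with element-basis measurement.

## 2 The exact error at finite parameters

Fix $T\ge1$. Let $N_d$ be the number of surjections $[T]\to[d]$, and let $n_j=\binom Mj-\binom M{j-1}$. Define

$$P_s(d,j)=\frac{N_d\,n_j}{s^T\binom Ms}\binom{s-j}{s-d}\binom{M-d-j}{s-d}\tag{4}$$

for $1\le d\le\min\{s,T\}$ and $0\le j\le\min\{d,\bar s\}$. Put $P_s(d,j)=0$ otherwise.

**Theorem 2.1 (Exact solution).** *Each $P_s$ is a probability distribution. Distinguishing $\rho_k$ from $\rho_l$ is equivalent to the block experiment*

$$p_j=\sum_dP_k(d,j),\qquad q_j=\sum_dP_l(d,j),\qquad \omega_j=\sum_d\sqrt{P_k(d,j)P_l(d,j)} .$$

*In particular, $e_t=\sum_j\psi_t(p_j,q_j,\omega_j)$ and $e_{\rm mm}=\max_t e_t$.*

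*Proof.* Let $\{\eta_S:S\subseteq[M]\}$ be the standard basis of $M$ qubits. For $1\le|S|\le T$, send the normalized sum of all tuples whose set of entries is $S$ to $\eta_S$. This isometry is independent of $X$. For $|X|=s$, it maps

$$|X\rangle^{\otimes T}\longmapsto s^{-T/2}\sum_{S\subseteq X}\sqrt{N_{|S|}}\;\eta_S=A_s\eta_X,\qquad A_s=s^{-T/2}\sum_{d=1}^s\sqrt{N_d}\,\frac{L_-^{s-d}}{(s-d)!},$$

where $L_-\eta_S=\sum_{i\in S}\eta_{S\setminus\{i\}}$.

Take the usual orthonormal total-spin basis $\xi_{j,\alpha,d}$, indexed by $0\le j\le M/2$, $1\le\alpha\le n_j$ and $j\le d\le M-j$. The vector $\xi_{j,\alpha,d}$ is supported on sets of size $d$, and

$$L_-\xi_{j,\alpha,d}=\sqrt{(d-j)(M-j-d+1)}\;\xi_{j,\alpha,d-1}.\tag{5}$$

Iterating (5) gives, for $j\le d\le s\le M-j$,

$$\frac{L_-^{s-d}}{(s-d)!}\,\xi_{j,\alpha,s}=\sqrt{\binom{s-j}{s-d}\binom{M-d-j}{s-d}}\;\xi_{j,\alpha,d}.$$

Since $\sum_{|X|=s}\eta_X\eta_X^*=\sum_{j,\alpha}\xi_{j,\alpha,s}\xi_{j,\alpha,s}^*$, we obtain

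$$\rho_s\cong\bigoplus_j v_{s,j}v_{s,j}^*\otimes\frac{I_{n_j}}{n_j},\qquad v_{s,j}(d)=\sqrt{P_s(d,j)} .$$

Taking the trace shows that $P_s$ sums to one. The maximally mixed factors do not depend on $s$ and can be discarded. Lemma 1.1 finishes the proof. $\square$

Let $(K,J)$ have law $P_s$, and put

$$U=s-K,\qquad Z=J(M+1-J).$$

The variable $K$ is distributed as the number of distinct values among $T$ uniform draws from $s$ objects. The variable $Z$ is strictly increasing in $J$, since $J\le M/2$.

### 2.1 The conditional law of the spin label

**Lemma 2.2 (Tridiagonal form).** *For every individual set $X$ of size $s$, measuring $(d,j)$ gives the law $P_s$. Given $K=d$, with $u=s-d$, the law of $Z$ is the spectral measure at coordinate $0$ of the symmetric tridiagonal matrix*

$$\mathcal Z_{n,n}=\bar sd-n(M-2u-2n),\qquad \mathcal Z_{n,n+1}=-\sqrt{(n+1)(d-n)(\bar s-n)(u+n+1)},\tag{6}$$

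*whose indices run from $0$ to $\min\{d,\bar s\}$. In particular,*

$$\mathbb E[Z\mid K]=\bar sK,\qquad \operatorname{Var}(Z\mid K)=\bar sK(U+1).\tag{7}$$

*Proof.* On sets of size $d$, the operator $L_-^*L_--dI$ is the adjacency matrix of the Johnson graph, which has degree $d(M-d)$. By (5), its Laplacian has eigenvalue $j(M+1-j)$ on $\xi_{j,\alpha,d}$.

Let $\chi_n$ be the normalized sum of the $\eta_S$ with $|S|=d$ and $|S\setminus X|=n$. After outcome $d$, the state is $\chi_0$. A set in class $n$ has $(d-n)(\bar s-n)$ neighbors in class $n+1$ and $n(u+n)$ neighbors in class $n-1$. Its other neighbors are in class $n$. The Laplacian therefore acts on the $\chi_n$ by (6), which does not depend on $X$. The conditional mean is $\mathcal Z_{0,0}$ and the conditional variance is $\mathcal Z_{0,1}^2$. $\square$

**Lemma 2.3 (Likelihood ratios).** *For $s\ge2$, on the support of $P_s$,*

$$\frac{P_{s-1}}{P_s}=\Big(\frac s{s-1}\Big)^T\,\frac{\bar s+1}{s}\cdot\frac{U^2}{s(\bar s+1)-Z},\tag{8}$$

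*with value zero when $U=0$. Moreover, the conditional law of $K$ given $J=j$ is stochastically increasing in $j$.*

*Proof.* When $s$ decreases by one, the last two binomial coefficients in (4) are multiplied by $u/(s-j)$ and $u/(\bar s+1-j)$. Also

$$(s-j)(\bar s+1-j)=s(\bar s+1)-j(M+1-j).$$

This gives (8). As a function of $d$, the ratio $P_s(d,j+1)/P_s(d,j)$ is proportional to $(d-j)/(M-d-j)$, which is increasing. Likelihood-ratio order implies stochastic order. $\square$

### 2.2 Occupancy estimates

**Lemma 2.4.** *We have $\mathbb EU=s(1-1/s)^T$ and $\operatorname{Var}U\le\min\{\mathbb EU,\mathbb EK\}$. If $r=s-1\ge1$, then*

$$\frac{\mathbb EK}{\mathbb EU}=(1+1/r)^T-1,\qquad \frac{s\operatorname{Var}U}{(\mathbb EU)^2}=\sum_{i\ge2}\binom Ti\frac{1+(-1)^ir^{1-i}}{r^i}\le2\varphi(T/r).\tag{9}$$

*As a function of real $s\ge1$, the mean $\mathbb EK$ has derivative*

$$1-(1-1/s)^{T-1}\big(1+(T-1)/s\big)=\Pr\{\operatorname{Bin}(T,1/s)\ge2\}.\tag{10}$$

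*Proof.* Write $U$ as a sum of indicators of unseen objects. Then $\mathbb EU(U-1)=s(s-1)(1-2/s)^T$, so the indicators have nonpositive covariances. This gives the variance bound. It also gives

$$s\operatorname{Var}U/(\mathbb EU)^2=(1+1/r)^T+r(1-r^{-2})^T-(r+1),$$

which expands to the sum in (9). Differentiation gives (10). $\square$

We also use the following comparison, valid for $0<x\le x'$:

$$\frac{\varphi(x')}{\varphi(x)}\le e^{x'-x}\Big(\frac{x'}x\Big)^2,\qquad \frac{e^{x'}-1}{e^x-1}\le e^{x'-x}\,\frac{x'}x .\tag{11}$$

It holds because $e^{-x}\varphi(x)/x^2=\int_0^1ve^{-xv}dv$ and $(1-e^{-x})/x=\int_0^1e^{-xv}dv$ are decreasing.

## 3 The copy threshold for every universe and gap

In this section put

$$x=\frac{m+g}{g^2},\qquad y=\frac{\sqrt l}{g},\qquad R=\min\{x,\;y+y^2\}.$$

**Theorem 3.1 (Uniform threshold).** *For each $0<\varepsilon<1/2$ there is a constant $C_\varepsilon$ such that, for all $1\le g<k\le M$,*

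$$k\log\Big(1+\frac{(1-2\varepsilon)^2}{900}R\Big)<T_{\rm opt}\le k\log(1+C_\varepsilon R).$$

*Thus, if $g^2\le\min\{l,m+g\}$, then*

$$T_{\rm opt}=k\log\frac{\min\{l,m+g\}}{g^2}+O_\varepsilon(k).$$

*Otherwise $T_{\rm opt}=\Theta_\varepsilon(\min\{k(m+g)/g^2,\;k\sqrt l/g\})$.*

### 3.1 The lower bound

**Lemma 3.2 (Adjacent sizes).** *For $1\le r<M$ and $T\ge1$,*

$$D(\rho_{r+1},\rho_r)^2\le\frac{2\varphi(T/r)}{r+1}+\frac{e^{T/r}-1}{M-r}.$$

*Proof.* Let $s=r+1$. Apply Theorem 2.1 to the sizes $s$ and $r$, and put $F=\sum_j\omega_j$. By Cauchy–Schwarz,

$$D=\tfrac12\sum_j\sqrt{(p_j+q_j-2\omega_j)(p_j+q_j+2\omega_j)}\le\sqrt{1-F^2}.$$

Work under $P_s$, and let $W=s(\bar s+1)-Z$. By (7), $\mathbb E[W\mid K]=s+\bar sU$. Use (8), and then Jensen's inequality under the law biased by $U$:

$$F=\sqrt{\frac{\bar s+1}{\mathbb EU}}\;\mathbb E\big[UW^{-1/2};\,U>0\big]\ge\frac{\sqrt{\bar s+1}\;\mathbb EU}{\sqrt{\mathbb E[UW]}} .$$

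Therefore

$$D^2\le F^{-2}-1\le\frac{s\,\mathbb EU+\bar s\,\mathbb E[U^2]}{(\bar s+1)(\mathbb EU)^2}-1=\frac{\bar s}{\bar s+1}\,\frac{\operatorname{Var}U}{(\mathbb EU)^2}+\frac{\mathbb EK}{(\bar s+1)\,\mathbb EU}.$$

Now apply (9). $\square$

*Proof of the lower bound in Theorem 3.1.* Zero copies give error $1/2$. Suppose that $1\le T\le k\log(1+cR)$ with $c\le1$. With $v=e^\tau-1$, we have $\varphi(\tau)=v-\log(1+v)\le\min\{v,v^2/2\}$. Hence

$$e^\tau-1\le cx,\qquad\varphi(\tau)\le2cy^2,\qquad\tau\le\log(1+y+y^2)\le2y .$$

For $l\le r<k$, it follows that $T/r-\tau\le\tau g/l\le2$. Lemma 3.2 and (11) give

$$D(\rho_{r+1},\rho_r)\le e\sqrt c\left(\frac{2yk}{r\sqrt{r+1}}+\sqrt{\frac{xk}{r(M-r)}}\right).$$

The first terms are bounded by a telescoping sum:

$$\sum_{r=l}^{k-1}\frac{k}{r\sqrt{r+1}}\le3k\big(l^{-1/2}-k^{-1/2}\big)\le\frac3y .\tag{12}$$

For the second terms, write $r=l-1+i$ with $1\le i\le g$. Then $r/k\ge i/(2g)$ and $(M-r)/(m+g)\ge(g+1-i)/g$. Thus

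$$\sum_{r=l}^{k-1}\sqrt{\frac{xk}{r(M-r)}}\le\sum_{i=1}^g\frac{\sqrt2}{\sqrt{i(g+1-i)}}\le\sqrt2\,\pi<5,$$

where the convex summand is compared with its integral over $(0,g+1)$.

By the triangle inequality, $D(\rho_k,\rho_l)<11e\sqrt c<30\sqrt c$. For $c=(1-2\varepsilon)^2/900$, Lemma 1.1 gives $e_{\rm mm}>\varepsilon$. $\square$

### 3.2 Matching receivers

*Proof of the upper bound in Theorem 3.1.* For $A\ge0$, the quantity $k\log(1+e^Av)$ is at least $k\log v+Ak$. It is also at least $Akv$ when $v\le1$. It therefore suffices to establish the four bounds below. Rounding is harmless because $kx,ky\ge1$.

**Collisions, for $y\le1$** (see [2]). Measure in the element basis and put $B=\binom T2$. On size $s$, the number of equal pairs has mean $B/s$. Its variance is at most $B/s$, by pairwise independence. With threshold $B/\sqrt{kl}$, Chebyshev's inequality bounds each error by

$$B^{-1}(l^{-1/2}-k^{-1/2})^{-2}\le4k^2y^2/B .$$

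So $O_\varepsilon(ky)$ copies suffice.

**Distinct elements, for $y>1$** (see [1]). If $T\ge2k+1$, then (10) is at least $1-3e^{-2}>1/2$ on $[l,k]$. The two means of $K$ then differ by at least $g/2$. Both variances are at most $ke^{-\tau}$, and $k\le2l$. The midpoint test has error at most $32y^2e^{-\tau}$. So $k\log y^2+O_\varepsilon(k)$ copies suffice.

These two tests prove the upper bound with $y+y^2$ in place of $R$.

**The uniform vector, for $x\le1$** (see [2]). Projecting a copy onto $|[M]\rangle$ gives a Bernoulli variable with mean $s/M$ and variance at most $k(m+g)/M^2$. The midpoint test has error at most $4kx/T$. So $O_\varepsilon(kx)$ copies suffice.

**The Laplacian estimator, for $x>1$.** If $x\ge\varepsilon l/16$, then $y+y^2\le2l\le32x/\varepsilon$, and the first two tests already suffice. Otherwise measure $(K,J)$ and form

$$\hat s=M-\frac{J(M+1-J)}{K}.$$

By (7), its conditional mean is $s$ and its conditional variance is $\bar s(U+1)/K$. Separating the event $U>s/2$, we get

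$$\Pr\{|\hat s-s|\ge g/2\}\le\frac{2\,\mathbb EU}{s}+\frac{8x(\mathbb EU+1)}s\le10xe^{-\tau}+\frac\varepsilon2 .$$

So $k\log x+O_\varepsilon(k)$ copies suffice. $\square$

## 4 Critical profiles in every regime

Consider sequences $(M,k,g)$ with $k\to\infty$ in one of the following regimes.

| Regime | Assumptions |
|---|---|
| (G) Growing gap | $g\to\infty$ and $g=o(\min\{k,m\})$ |
| (F) Fixed gap | $g$ fixed, $m\to\infty$ and $k/M$ convergent; put $\theta=\lim\min\{k/m,m/k\}$ |
| (B) Bounded complement | $g$ and $m$ fixed |
| (D) Dense sets | $g\to\infty$, $g=o(k)$ and $m/(m+g)\to\sigma<1$ |
| (S) Sparse sets | $l\to\infty$, $l/k\to\sigma<1$ and $M/k\to\infty$ |

Up to subsequences, these are exactly the sequences with $T_{\rm opt}\to\infty$. Indeed, by Theorem 3.1 and $R\le2l$, that condition is equivalent to $kR\to\infty$, and it forces $k\to\infty$. If $g=o(k)$, then $kR\ge k/g\to\infty$, and some subsequence lies in one of the first four regimes. If $l/k\to\sigma<1$, then $kR\asymp\min\{M/k,\sqrt l\}$, which diverges exactly in regime (S).

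For $a,b\ge0$ with $a+b>0$, we attach a limiting triple to each regime.

**(G)** Take $\delta,\kappa$ from (2). Let $p,q$ be the densities of $N(0,1)$ and $N(\delta,1)$, and let $\omega=e^{-\kappa/2}\sqrt{pq}$.

**(F)** Let $\lambda=g^2/(a+b)$. If $\theta<1$, put $w=\lambda(1-\theta^2)$ and

$$f_n^{(h)}=(1-\theta)e^{-\lambda(1+\theta)}\,w^{h/2}\sqrt{n!\,(n+h)!}\;\sum_{u=0}^n\frac{w^u\theta^{n-u}}{u!\,(u+h)!\,(n-u)!}.\tag{13}$$

Set $f_n^{(h)}=0$ for $n<0$, and write $f_n=f_n^{(0)}$. The triple is

$$(p_n,q_n,\omega_n)=(f_{n+g},f_n,f_n^{(g)}),\qquad n\in\mathbb Z,$$

with $p$ and $q$ exchanged if $\lim k/M>1/2$. If $\theta=1$, the label is $v>0$ and

$$p=q=e^{-2\lambda-v}I_0(2\sqrt{2\lambda v}),\qquad\omega=e^{-2\lambda-v}I_g(2\sqrt{2\lambda v}).$$

This last case is the profile of [1], whose parameter equals our $2\lambda$.

**(B)** Let $p=\operatorname{Bin}(m,\zeta)$, $q=\operatorname{Bin}(m+g,\zeta)$ and $\omega=\sqrt{pq}$, where $\zeta/(1-\zeta)=(a+b)(m+g)/g^2$.

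**(D), (S)** Let

$$p=\operatorname{Pois}(\sigma\alpha+\beta),\qquad q=\operatorname{Pois}(\alpha+\sigma\beta),\qquad\omega_n=e^{-(1+\sigma)(\alpha+\beta)/2}\frac{(\sqrt\sigma(\alpha+\beta))^n}{n!}.$$

Here $(\alpha,\beta)=(a+b,0)/(1-\sigma)^2$ in (D), and $(\alpha,\beta)=(a,b)/(1-\sigma)^2$ in (S).

In every case define

$$\mathcal E_t(a,b)=\int\psi_t(p,q,\omega),\qquad\mathcal E(a,b)=\max_{0\le t\le1}\mathcal E_t(a,b),$$

where the integral is a sum for discrete labels.

**Theorem 4.1 (All critical profiles).** *In any of the five regimes, let $T$ be integers such that $(a_T,b_T)\to(a,b)$ with $0<a+b<\infty$. Then $e_t\to\mathcal E_t(a,b)$ uniformly in $t$, and $e_{\rm mm}\to\mathcal E(a,b)$. In regime (G),*

$$\mathcal E(a,b)=\mathcal E_{1/2}(a,b)=\frac{1-\Gamma(a,b)}2 .$$

By Lemma 1.1, it suffices to prove convergence for each fixed $t$. We use three classical facts about $T$ draws from $s$ objects, where $s,T\to\infty$.

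- If $\operatorname{Var}U\to\infty$, then the standardized $U$ tends to $N(0,1)$. Its Kolmogorov distance from that law is at most $10.4/\sqrt{\operatorname{Var}U}$ [11].
- If $se^{-T/s}\to\nu\in(0,\infty)$, then $U\Rightarrow\operatorname{Pois}(\nu)$ [9].
- If $T^2/(2s)\to\mu\in[0,\infty)$, then $T-K\Rightarrow\operatorname{Pois}(\mu)$ [10].

### 4.1 Two convergence criteria

**Lemma 4.2 (Discrete labels).** *Relabel $K$ and $J$ separately by translations or reflections, in the same way under both hypotheses. Call the new spin label $n$. Each of the following conditions implies $e_t\to\sum_n\psi_t(p_n,q_n,\omega_n)$.*

1. *Both joint laws converge pointwise to probability distributions, and $(p,q,\omega)$ is formed from these limits as in Theorem 2.1.*
2. *We have $a_T\to0$. For each $n$, the conditional probabilities $P_k(n\mid K)$ and $P_l(n\mid K)$ converge in probability, under their respective laws, to constants $p_n$ and $q_n$. Both sequences sum to one, and $\omega=\sqrt{pq}$.*

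*Proof.* Since $0\le\psi_t\le p$, Scheffé's lemma reduces the claim to pointwise convergence of the triples. Under condition 1, the square roots of the joint laws converge in $\ell^2$, which gives this convergence.

Under condition 2, note that the likelihood ratio of $K$ alone, for size $s-1$ against size $s$, is $U/\mathbb EU$. Also $\tau g/l\le\sqrt{2a_T}$, because $\varphi(\tau)\ge\tau^2/2$. By (9), (11) and (12), the laws of $K$ for sizes $k$ and $l$ have total variation distance at most

$$\sum_{r=l}^{k-1}\sqrt{2\varphi(T/r)/(r+1)}=O(\sqrt{a_T})\to0 .$$

Their geometric mean is therefore $\ell^1$-close to both. The overlap at label $n$ is the sum of $\sqrt{P_k(n\mid d)P_l(n\mid d)}$ against this geometric mean, so it tends to $\sqrt{p_nq_n}$. The two marginals converge by bounded convergence. $\square$

For continuous limits we work under $P_k$, with $U=k-K$ and $\Lambda=P_l/P_k$. By (8), $\Lambda=0$ if $U<g$. Otherwise

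$$\Lambda=\Big(\frac kl\Big)^T\prod_{i=0}^{g-1}\frac{m+i+1}{k-i}\cdot\frac{(U-i)^2}{(k-i)(m+i+1)-Z}.\tag{14}$$

A point in the support of $P_l$ lies outside the support of $P_k$ only if $j>m$, and then $p_j=0$. Theorem 2.1 can thus be written as

$$e_t=\mathbb E\,\psi_t\big(1,\ \mathbb E[\Lambda\mid J],\ \mathbb E[\sqrt\Lambda\mid J]\big).\tag{15}$$

**Lemma 4.3 (Continuous labels).** *Along a sequence of instances, let $G$ be a monotone function of $K$, and let $V$ be a strictly monotone function of $J$. Assume the following under $P_k$.*

- *$(G,V)\Rightarrow(G_\infty,V_\infty)$, where $V_\infty$ takes values in an open interval $\mathcal I$ and has a positive density there.*
- *The law of $G_\infty$ given $V_\infty=v$ is weakly continuous in $v\in\mathcal I$.*
- *$\Lambda-F(G,V)\to0$ in probability, where $F\ge0$ is continuous on $\mathbb R\times\mathcal I$ and $\Lambda_\infty=F(G_\infty,V_\infty)$ has mean one.*

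*Then $e_t\to\mathbb E\,\psi_t\big(1,\mathbb E[\Lambda_\infty\mid V_\infty],\mathbb E[\sqrt{\Lambda_\infty}\mid V_\infty]\big)$.*

*Proof.* Let attainable values $v'$ of $V$ tend to $v\in\mathcal I$, and fix a small $\eta>0$. By Lemma 2.3, the law of $G$ given $V=v'$ eventually lies stochastically between its laws given $V\in(v-2\eta,v-\eta)$ and given $V\in(v+\eta,v+2\eta)$. These two laws converge to their counterparts for $(G_\infty,V_\infty)$. Letting $\eta\downarrow0$ shows that the law of $G$ given $V=v'$ tends to the law of $G_\infty$ given $V_\infty=v$.

Let $H$ be bounded and continuous, and let $\bar H(v)=\mathbb E[H(G_\infty,v)\mid V_\infty=v]$. Then $\bar H$ is continuous. By the preceding paragraph and tightness,

$$\mathbb E[H(G,V)\mid J]-\bar H(V)\to0\quad\text{in probability}.$$

Apply this to $H=\min\{F,B\}$ and to its square root, for a constant $B\ge1$. It shows that the two conditional moments in (15) converge jointly in law when $\Lambda$ is truncated at $B$.

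Each truncation error has mean at most $\mathbb E(\Lambda-B)_+$. Since $\mathbb E\Lambda\le1$,

$$\limsup\mathbb E(\Lambda-B)_+\le1-\mathbb E\min\{\Lambda_\infty,B\},$$

and the right side tends to zero as $B\to\infty$. The truncation can therefore be removed. Finally, $\psi_t(1,\cdot,\cdot)$ is bounded and continuous. $\square$

### 4.2 A growing gap

*Proof of Theorem 4.1 in regime (G).*

**Scales.** Let $u_0=\mathbb E_kU$ and $d_0=\mathbb E_kK$. Since $e^\tau\le2+2\varphi(\tau)$,

$$\frac{ge^\tau}k\le\frac{2g}k+\frac{2a_T}g\to0,\qquad\frac{ge^\tau}{m+g}=\frac g{m+g}+\frac{b_T}g\to0 .$$

Thus $\tau\le\log k$ eventually, $u_0\sim ke^{-\tau}$, and

$$\frac{gM}{mu_0}\to0,\qquad\frac{g\tau}k\to0 .\tag{16}$$

A bounded subsequence of $T$ would force $a=b=0$. Hence $T\to\infty$, and so $d_0\to\infty$.

By (9), $d_0/u_0\sim e^\tau-1$. With $r=k-1$, Taylor's formula gives

$$\sum_{i\ge2}\binom Tir^{-i}=\frac{T(T-1)}{r^2}\int_0^1(1-v)(1+v/r)^{T-2}dv\sim\tau^2\int_0^1(1-v)e^{v\tau}dv=\varphi(\tau).$$

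Using (9) again, we conclude that

$$\frac{g^2\operatorname{Var}_kU}{u_0^2}\to a,\qquad\frac{g^2d_0}{mu_0}\to b .\tag{17}$$

**Joint normality under $P_k$.** Define

$$G_1=\frac{g(d_0-K)}{u_0},\qquad G_2=\frac{g(Z-mK)}{mu_0},\qquad V=G_1-G_2=\frac{g(md_0-Z)}{mu_0}.$$

If $a=0$, then $G_1\to0$ in $L^2$. If $a>0$, then (16) and (17) give $\operatorname{Var}_kU\to\infty$, so $G_1\Rightarrow N(0,a)$.

By (7) and concavity, $\mathbb EG_2^2\le g^2d_0(u_0+1)/(mu_0^2)\to b$. Hence $G_2\to0$ in $L^2$ if $b=0$.

Suppose that $b>0$. By Lemma 2.4, $K/d_0\to1$ and $U/u_0\to1$ in probability. Condition on any values $d\sim d_0$ and $u\sim u_0$. In (6) we then have $|\mathcal Z_{0,1}|\sim\sqrt b\,mu_0/g$, and $M/|\mathcal Z_{0,1}|\to0$ by (16). The matrix $(\mathcal Z-md)/|\mathcal Z_{0,1}|$ therefore converges entrywise to the tridiagonal matrix with zero diagonal and off-diagonal entries $-\sqrt{n+1}$.

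Up to signs, this is the recurrence matrix of the orthonormal Hermite polynomials, and its spectral measure is $N(0,1)$. Each moment involves only finitely many entries. So the conditional law of $G_2$ tends to $N(0,b)$. In all cases,

$$(G_1,G_2)\Rightarrow N(0,a)\otimes N(0,b)\quad\text{under }P_k .\tag{18}$$

**Tightness under $P_l$.** By (10),

$$0\le\mathbb E_lG_1\le\frac{g^2}{u_0}\min\{1,T^2/l^2\}=O(a_T),$$

where we used $e^\tau\min\{1,\tau^2\}=O(\varphi(\tau))$. Also $\mathbb E_l(l-K)\le u_0$, so (9), (11) and (16) give $\operatorname{Var}_lG_1=O(a_T)$.

Next write $Z-mK=(Z-(m+g)K)+gK$. By (7), the first summand has second moment at most $(m+g)d_0(u_0+1)$. The second is nonnegative and has mean at most $gd_0$. By (17), $G_2$ is tight under $P_l$ as well.

**The likelihood ratio.** Fix $B>0$, and let $\mathcal B=\{|G_1|\le B,\ |G_2|\le B\}$. For $0\le i<g$, the random factors in (14) are

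$$U-i=(u_0-i)+\frac{u_0}gG_1,\qquad(k-i)(m+i+1)-Z=w_i+\frac{mu_0}gV,$$

where $w_i=mu_0+O(gM)$ is deterministic. By (16), $u_0-i\sim u_0$ and $w_i\sim mu_0$, uniformly in $i$. All these factors are eventually positive on $\mathcal B$. Summing their logarithms, and using $g\to\infty$, gives

$$\log\Lambda=c+2G_1-V+o(1)=c+G_1+G_2+o(1)$$

uniformly on $\mathcal B$. Here $c$ depends on the instance, but not on the outcome or on $B$.

A point of $\mathcal B$ in the support of $P_l$ has $J<k$ and $(k-J)(m+1-J)>0$. Thus $J\le m$, and the point is also in the support of $P_k$. Consequently

$$P_l(\mathcal B)=e^{c+o(1)}\,\mathbb E_k[e^{G_1+G_2};\mathcal B].$$

Pass to the limit using (18), and then let $B\to\infty$ using tightness under $P_l$. This gives $c\to-(a+b)/2$.

**The limiting triple.** Lemma 4.3 applies with $G=G_1$ and $F(G,V)=e^{2G-V-(a+b)/2}$. In the limit, $G_1+G_2$ and $V$ each have variance $a+b$, and their covariance is $a-b$. Since $\delta^2+4\kappa=a+b$,

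$$\Lambda_\infty=e^{\delta\xi-\delta^2/2}\;e^{2\sqrt\kappa\,\xi'-2\kappa},$$

where $\xi=\pm V_\infty/\sqrt{a+b}$ and $\xi'$ are independent standard normal variables. It follows that

$$\mathbb E[\Lambda_\infty\mid\xi]=e^{\delta\xi-\delta^2/2},\qquad\mathbb E[\sqrt{\Lambda_\infty}\mid\xi]^2=e^{-\kappa}e^{\delta\xi-\delta^2/2}.$$

This is the stated triple. The reflection $\xi\mapsto\delta-\xi$ exchanges the hypotheses, so the concave function $t\mapsto\mathcal E_t$ is largest at $1/2$. Centering the label at $\delta/2$ gives (2). $\square$

### 4.3 A fixed gap at every density

Put $u=s-d$, $A=\min\{d,\bar s\}$ and $B=\max\{d,\bar s\}$. Dividing (4) by $\Pr\{K=d\}=\binom sdN_d/s^T$ gives two forms of the conditional law of $J$:

$$P_s(j\mid d)=\binom{\bar s}j\frac{M-2j+1}{M-j+1}\cdot\frac{(d)_j\,(M-d-j)_{\bar s-j}}{(M-j)_j\,(M-2j)_{\bar s-j}},\tag{19}$$

$$P_s(A-r\mid d)=\binom{u+r}r\frac{(A)_r\,(B-A+u+2r+1)}{(B+u+r+1)_{r+1}}\prod_{i=1}^u\Big(1-\frac{A-r}{B+i}\Big).\tag{20}$$

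For fixed $r$ and $A\to\infty$, formula (20) has the following limits:

$$P_s(A-r\mid d)\to\binom{u+r}r\theta^r(1-\theta)^{u+1}\qquad\text{if $u$ is fixed and }A/B\to\theta<1,\tag{21}$$

$$P_s(A-r\mid d)\to e^{-\mu}\mu^r/r!\qquad\text{if }u\to\infty\text{ and }Au/B\to\mu<\infty .\tag{22}$$

*Proof of Theorem 4.1 in regime (F).* The assumptions force $\tau\to\infty$ and $(km/M)e^{-\tau}\to\lambda$. In particular, $\tau=O(\log k)$.

Unless $k/M\to1$, the limit $\nu=\lim ke^{-\tau}$ is finite and positive. Then $s-K\Rightarrow\operatorname{Pois}(\nu)$ for both sizes $s=k,l$. If also $\theta<1$, then (21) shows that $(s-K,A-J)$ has limiting mass function

$$\pi(u,r)=(1-\theta)e^{-\nu}\,\frac{(u+r)!}{u!^2\,r!}\,\big(\nu(1-\theta)\big)^u\theta^r .$$

**Density below one half.** Here $A=K$ and $\nu=\lambda(1+\theta)$, so $\nu(1-\theta)=w$. Use the common coordinates $u=l-K$ and $n=l-J$. The limiting joint laws for sizes $k$ and $l$ are $\pi(u+g,n-u)$ and $\pi(u,n-u)$. Their label marginals are $f_{n+g}$ and $f_n$, and

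$$\sum_{u=0}^n\sqrt{\pi(u+g,n-u)\,\pi(u,n-u)}=f_n^{(g)} .\tag{23}$$

Apply Lemma 4.2(1).

**Density strictly between one half and one.** Here $A=\bar s$ and $\nu=\lambda(1+\theta)/\theta$. Put $z=\nu(1-\theta)=w/\theta$, and use the coordinates $u=l-K$ and $n=m-J$. The limiting laws are $\pi(u+g,n)$ and $\pi(u,n+g)$. For $n,h\ge0$,

$$\sum_{u\ge0}\sqrt{\pi(u+h,n)\,\pi(u,n+h)}=(1-\theta)e^{-\nu}\theta^nw^{h/2}\sqrt{\frac{n!}{(n+h)!}}\sum_{u\ge0}\binom{u+n+h}n\frac{z^u}{u!}.$$

By Vandermonde's identity, the last sum is $e^z\sum_{i=0}^n\binom{n+h}{n-i}z^i/i!$. Since $\nu-z=\lambda(1+\theta)$, the whole expression equals $f_n^{(h)}$. Taking $h=0$ and $h=g$ gives the triple $(f_n,f_{n+g},f_n^{(g)})$. Lemma 4.2(1) applies again.

**Density one.** Here $a_T/b_T\sim m/k\to0$. For either size, Lemma 2.4 gives $s-K\sim\lambda k/m$ in probability. This quantity tends to infinity and is $o(k)$. By (22), the conditional law of $\bar s-J$ tends to $\operatorname{Pois}(\lambda)$. Apply Lemma 4.2(2) with $n=m-J$. The result is the stated triple with $\theta=0$.

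**Density one half.** Here $\nu=2\lambda$. Work under $P_k$ and put $V=(k(m+1)-Z)/k$. Given $U=u$, formula (6) shows that the tridiagonal matrix of $V$ has diagonal entries tending to $2n+u+1$ and off-diagonal entries tending to $\sqrt{(n+1)(n+u+1)}$.

These are the Laguerre recurrence coefficients for the density $e^{-v}v^u/u!$, which is determined by its moments. So $(U,V)$ converges in law, with limiting joint density $e^{-\nu-v}(\nu v)^u/u!^2$. The marginal of $V$ is $p(v)=e^{-\nu-v}I_0(2\sqrt{\nu v})$.

In (14), we have $(k/l)^T\sim(k/\nu)^g$ and

$$(k-i)(m+i+1)-Z=kV+i(k-m-i-1)=k(V+o(1)).$$

Hence $\Lambda-F(U,V)\to0$ in probability, where $F(u,v)=(u)_g^2/(\nu v)^g$. Summing the limiting joint density over $u$ gives

$$p(v)\,\mathbb E[F\mid v]=p(v),\qquad p(v)\,\mathbb E[\sqrt F\mid v]=e^{-\nu-v}I_g(2\sqrt{\nu v}).$$

In particular, $F$ has limiting mean one. Lemma 4.3, with $G=U$, completes the proof. $\square$

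### 4.4 Nearly full sets and sparse sets

*Proof of Theorem 4.1 in regimes (B), (D) and (S).*

**(B)** Boundedness of $b_T$ makes $\tau$ bounded, so $a_T\to0$ and $1-e^{-\tau}\to\zeta$. By Lemma 2.4, $K/M\to\zeta$ in probability under both hypotheses. Formula (19) then tends to $\binom{\bar s}j\zeta^j(1-\zeta)^{\bar s-j}$. Apply Lemma 4.2(2).

**(D)** Here $\tau=O(1/g)$, so $a_T=O(1/k)$ and $(m+g)\tau\to\alpha>0$. Thus $T\to\infty$ and $T=o(k)$. Since $\mathbb E(T-K)\le T^2/(2s)$, we have $K/T\to1$ in probability.

Consequently $\bar sK/M$ tends in probability to $\mu=\sigma\alpha$ for $s=k$, and to $\mu=\alpha$ for $s=l$. Condition on values $d\sim T$. If $\mu>0$, then for fixed $j$,

$$\binom{\bar s}j\frac{(d)_j}{(M-j)_j}\to\frac{\mu^j}{j!},\qquad\frac{(M-d-j)_{\bar s-j}}{(M-2j)_{\bar s-j}}=\prod_{i=0}^{\bar s-j-1}\Big(1-\frac{d-j}{M-2j-i}\Big)\to e^{-\mu}.$$

If $\mu=0$, the same product shows that $P_s(0\mid d)\to1$. By (19), the conditional law of $J$ tends to $\operatorname{Pois}(\mu)$. Apply Lemma 4.2(2).

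**(S)** Boundedness of $a_T$ gives $\tau\to0$. Hence $T^2/(2l)\to\alpha$ and $Tk/M\to\beta$, and $T\to\infty$ because $\alpha+\beta>0$.

Combine the Poisson limit for $T-K$ with (22), where $A=K\sim T$, $u\sim s$ and $B\sim M$. The pair $(T-K,K-J)$ converges to two independent Poisson variables. Their means are $(\sigma\alpha,\beta)$ for size $k$ and $(\alpha,\sigma\beta)$ for size $l$.

The label $n=T-J$ is their sum. Summing the geometric mean of the two mass functions over pairs with sum $n$ gives the stated $\omega_n$, by the binomial theorem. Apply Lemma 4.2(1). $\square$

## 5 Sharp constants and collective advantage

**Theorem 5.1 (Location inside the critical window).** *Fix $0<\varepsilon<1/2$ and a sequence in any of the five regimes. For all sufficiently late terms, there is a unique real $T^*>0$ with*

$$\mathcal E(a_{T^*},b_{T^*})=\varepsilon .$$

*It satisfies*

$$T_{\rm opt}=T^*+o(\min\{k,T^*\}).$$

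### 5.1 Strict monotonicity of the profiles

**Lemma 5.2.** *In every regime, $\mathcal E$ is continuous on $\{a,b\ge0,\ a+b>0\}$. If $a'\ge a$, $b'\ge b$ and $a'+b'>a+b$, then $\mathcal E(a',b')<\mathcal E(a,b)$.*

*Proof.* The triples depend continuously on $(a,b)$ at each label. Continuity of $\mathcal E$ follows from Scheffé's lemma and the Lipschitz bound in $t$. Since $\omega\not\equiv0$, the number $\eta=\mathcal E(a,b)$ is positive. Fix a test for the $(a,b)$ experiment with both errors at most $\eta$.

**An independent observation.** Suppose that we also receive an independent observation with law $P$ or $Q$, and that $P(A)<\eta^2Q(A)/2$ for some event $A$. Change the answer to $l$ when $A$ occurs. Then, with probability $r=\eta Q(A)/2$, replace the answer by $k$. The resulting errors are at most

$$(1-r)(\eta+P(A))<\eta\qquad\text{and}\qquad\eta(1-Q(A))+r<\eta .$$

Such an event exists, possibly with the hypotheses exchanged, for two distinct Poisson laws and for two distinct normal laws of equal variance.

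**Regime (G).** We have $\kappa'\ge\kappa$. A pure pair with squared overlap $e^{-\kappa'}$ is isometric to a tensor product of pairs with squared overlaps $e^{-\kappa}$ and $e^{-(\kappa'-\kappa)}$. Realize the second pair as the square roots of two unit-variance normal densities whose means differ by $2\sqrt{\kappa'-\kappa}$, and measure position.

Together with the label, this gives a Gaussian shift of squared length

$$\delta'^2+4(\kappa'-\kappa)=a'+b'-4\kappa>\delta^2 .$$

After a rotation, we hold the $(a,b)$ experiment and an independent nontrivial Gaussian shift. The preceding argument applies.

**Regimes (D) and (S).** The triple is realized by two-mode coherent states with mean photon numbers $(\sigma\alpha,\beta)$ or $(\alpha,\sigma\beta)$, sharing a uniformly random phase. Beam splitters, chosen independently of the hypothesis, reduce the parameters from $(\alpha',\beta')$ to $(\alpha,\beta)$.

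The photon counts in the two other output modes are Poisson. Under either hypothesis they are independent of the phase and of the retained state. At least one has different means under the two hypotheses, so the same argument applies.

**Regime (B), and regime (F) with $\theta=0$.** In (B), thin the count from parameter $\zeta'$ to $\zeta$ and apply the fixed test. The original outcome $m+g$ occurs only under size $l$, but it can be thinned to any outcome. It therefore leads to a wrong answer with positive probability. Correcting this answer strictly lowers one error and leaves the other unchanged. A small admixture of a constant answer then puts both errors below $\eta$.

In (F) with $\theta=0$, the experiment is $\operatorname{Pois}(\lambda)$ against $g+\operatorname{Pois}(\lambda)$, and $\lambda'<\lambda$. Use the same argument, adding an independent $\operatorname{Pois}(\lambda-\lambda')$ variable and correcting the answer at the original outcome $0$.

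**Regime (F) with $\theta>0$.** Fix $0<t<1$ and regard $\mathcal E_t$ as a function of $\lambda$. It is positive. It is nondecreasing by Theorem 4.1, since copies can be discarded. It tends to zero as $\lambda\to0$, because the test "$K>l$" has error at most $ke^{-\tau}\to\nu\le2\lambda/\theta$.

We show below that $\mathcal E_t$ is real-analytic. It is then strictly increasing in $\lambda$. Choosing $t$ to be a maximizer at $\lambda'<\lambda$ gives

$$\mathcal E(\lambda')=\mathcal E_t(\lambda')<\mathcal E_t(\lambda)\le\mathcal E(\lambda).$$

If $\theta=1$, a change of variable gives, with $\nu=2\lambda$,

$$\mathcal E_t=\frac{e^{-\nu}}\nu\int_0^\infty e^{-v/\nu}\,\psi_t\big(I_0(2\sqrt v),I_0(2\sqrt v),I_g(2\sqrt v)\big)\,dv .$$

The integral is the Laplace transform of a function bounded by $e^{2\sqrt v}$, so it is analytic for $\nu>0$.

If $0<\theta<1$, put $z=w/\theta$, which is proportional to $\lambda$. In terms of Laguerre polynomials, (13) reads

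$$f_n^{(h)}=(1-\theta)e^{-\lambda(1+\theta)}\theta^{n}w^{h/2}\sqrt{n!/(n+h)!}\;L_n^{(h)}(-z).$$

For fixed integers $h,i\ge0$, Deaño, Huertas and Marcellán [16, Theorem 3] prove that

$$\frac{L_{n+i}^{(h)}(-z)}{L_n^{(0)}(-z)}=\Big(\frac nz\Big)^{h/2}\left(1+\frac{2z(h+2i)-h^2}{4\sqrt{nz}}+O(1/n)\right),$$

uniformly on compact subsets of $\mathbb C\setminus(-\infty,0]$. Hence

$$r_n:=\frac{f_{n+g}}{f_n}=\theta^g+O(n^{-1/2}),\qquad c_n:=\frac{(f_n^{(g)})^2}{f_nf_{n+g}}=1-\frac{g^2}{2\sqrt{nz}}+O(1/n).$$

The radicand in $\psi_t(f_{n+g},f_n,f_n^{(g)})$ is

$$f_n^2\big[(tr_n-1+t)^2+4t(1-t)r_n(1-c_n)\big].$$

If $t\theta^g\ne1-t$, the bracket has a nonzero limit. Otherwise it equals $2t(1-t)\theta^gg^2/\sqrt{nz}+O(1/n)$. So, on a small disc around any $z_0>0$, the radicand has no zeros for large $n$.

For each remaining $n\ge0$, the radicand is positive at $z_0$. Indeed, Cauchy–Schwarz in (23) gives $c_n<1$, because that sum omits the positive term $\pi(0,n+g)$ of $f_{n+g}$. After shrinking the disc, every summand of $\mathcal E_t$ is therefore holomorphic on it.

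The polynomials in (13) have nonnegative coefficients. On the disc, the summands are thus bounded by a constant times $f_n+f_{n+g}$ evaluated at $\max|z|$. This bound is summable, so $\mathcal E_t$ is analytic. Exchanging $p$ and $q$ only replaces $t$ by $1-t$. $\square$

*Proof of Theorem 5.1.* Put $T_0=T_{\rm opt}$ and $\Delta=\min\{k,T_0\}$, so that $\Delta\to\infty$. In the notation of Section 3, Theorem 3.1 gives $e^{T_0/k}-1\asymp R$. Consequently

$$b_{T_0}\asymp R/x,\qquad a_{T_0}\asymp\min\{R,R^2\}/y^2 .$$

Both quantities are bounded above. The first is of order one when $R=x$, and the second is of order one when $R=y+y^2$. So $a_{T_0}+b_{T_0}$ stays in a compact subset of $(0,\infty)$.

By differentiating (1), the logarithmic derivatives of $a_T$ and $b_T$ with respect to $T$ lie between $1/\min\{k,T\}$ and $3/\min\{k,T\}$. Fix $0<\eta<1$. Every subsequence has a further subsequence along which $(a_T,b_T)$ converges at each of

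$$T_0-\eta\Delta,\qquad T_0,\qquad T_0+\eta\Delta .$$

The three limits are nonzero and coordinatewise nondecreasing, and their sums strictly increase. The limit at $T_0-1$ equals the limit at $T_0$.

The worst-case error is at most $\varepsilon$ at $T_0$ and exceeds $\varepsilon$ at $T_0-1$. By Theorem 4.1, $\mathcal E$ equals $\varepsilon$ at the middle limit. By Lemma 5.2, the continuous and strictly decreasing function $T\mapsto\mathcal E(a_T,b_T)$ eventually crosses $\varepsilon$ between $T_0-\eta\Delta$ and $T_0+\eta\Delta$. Since the subsequence and $\eta$ were arbitrary, the theorem follows. $\square$

### 5.2 Explicit thresholds and the element-basis baseline

Let $z_\varepsilon$ be defined by $\Pr\{N(0,1)>z_\varepsilon\}=\varepsilon$.

**Corollary 5.3.** *In regime (G), the following hold.*

1. *If $g^2=o(\min\{k,m\})$ and $k/M\to\varrho\in[0,1]$, then*
$$T_{\rm opt}=k\log\frac{k(M-k)}{Mg^2}+k\log x_\varepsilon(\varrho)+o(k),$$
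*where $x_\varepsilon(\varrho)$ is the unique solution of $\Gamma((1-\varrho)x,\varrho x)=1-2\varepsilon$. In particular, (3) holds.*

2. *If $g^2/k\to\infty$ and $k/M\to\varrho\in(0,1)$, then*
$$T_{\rm opt}\sim4z_\varepsilon^2\,\frac{k(M-k)}{g^2}.$$

3. *If $g^2/k\to\infty$ and $m/(g\sqrt k)\to\infty$, then*
$$T_{\rm opt}\sim2\sqrt2\,z_\varepsilon\,\frac{k^{3/2}}g .$$

*Proof.* By the proof of Theorem 5.1, the pairs $(a_T,b_T)$ at $T=T_{\rm opt}$ are bounded. Each limit point is nonzero and satisfies $\Gamma(a,b)=1-2\varepsilon$. From the Gaussian triple,

$$\Gamma(x/2,x/2)=\sqrt{1-e^{-x/4}},\qquad \Gamma(x,0)=\Gamma(0,x)=\Pr\{|N(0,1)|\le\sqrt x/2\}.$$

In case 1, $\tau\to\infty$. Thus $a_T+b_T\sim g^2e^\tau M/(km)$ and $b_T/(a_T+b_T)\to\varrho$. Uniqueness follows from Lemma 5.2, and the first identity above gives (3).

In case 2, $\tau=O(k/g^2)$, so $a_T\to0$ and $b_T\sim g^2T/(km)\to4z_\varepsilon^2$.

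In case 3, $\tau=O(\sqrt k/g)$, so $b_T\to0$ and $a_T\sim g^2T^2/(2k^3)\to4z_\varepsilon^2$. $\square$

**Corollary 5.4 (When coherence helps).** *In regime (G) or (S), suppose that $(a_T,b_T)\to(a,b)$ with $a>0$ and $a+b<\infty$. Among receivers that first measure every copy in the element basis, the optimal worst-case error tends to $\mathcal E(a,0)$. The unrestricted limit is strictly smaller if and only if $b>0$.*

*Proof.* For a uniformly random set of size $s$, the probability of an element-basis transcript depends on the transcript only through its number of distinct entries. Hence $K$ is sufficient, and the restricted error does not depend on $M$.

For fixed $k,g,T$ and $M\to\infty$, formula (20) gives $\Pr\{J=K\}\to1$. By Theorem 2.1, the unrestricted error then tends to the restricted error.

Now enlarge $M$ along the given sequence, fast enough that these two errors differ by $o(1)$ and $b_T\to0$. This preserves both the regime and $a_T$. Theorem 4.1 gives the limit $\mathcal E(a,0)$, and Lemma 5.2 gives the comparison. $\square$
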